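# Limits of Oblivious Transfer with Disjoint Privacy: A Sharp Threshold and a Gain from Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Ishwar introduced 1-out-of-$m$ string oblivious transfer (OT) with *disjoint privacy*, in which every unselected string stays hidden but joint functions of these strings may leak. We study its capacity for semi-honest parties over a binary erasure channel or source with erasure probability $p$. We prove that the capacity equals the known upper bound $\min(p,1-p)$ if and only if $\min(p,1-p)\le 1/m$. The converse is quantitative and allows any number of rounds. For the erasure source, we also find the exact capacity when the receiver sends one message and the sender replies once. It tends to $p(1-p)$ as $m$ grows. Further interaction breaks this barrier: for $0.81\le p<1$, five messages achieve a rate above $p(1-p)$ that does not depend on $m$.

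## I. Introduction

In 1-out-of-$m$ string OT [2], Bob retrieves one of Alice's $m$ strings without revealing which one. If all the other strings must stay jointly secret, an erasure channel supports only the rate $\min(1-p,\,p/(m-1))$ [1], [6]. Wang and Ishwar [1] proposed to protect each unselected string only individually. At $p=1/2$, their bootstrap (**BOOT**) protocol then raises the rate from $1/(2(m-1))$ to $1/(2\lceil\log_2 m\rceil)$. They gave no converse for the resulting capacity $\widetilde C_m(p)$.

In this work, we bound how far their tradeoff can be pushed. Let $\delta=1-p$. Restricting Bob to two selections gives ordinary 1-out-of-2 OT, so $\widetilde C_m(p)\le\min(p,\delta)$ by Ahlswede and Csiszár [3]. Our main result is
$$\widetilde C_m(p)=\min(p,\delta)\iff \min(p,\delta)\le 1/m,$$
with an explicit gap everywhere else. For example, $\widetilde C_m(1/2)\le 0.401+0.17/(m-1)$.

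We also solve the problem for source-model protocols with the message pattern of **BOOT**. Their capacity is a Plotkin-type function with limit $p\delta$. It is natural to guess that this is the capacity of all protocols, but the guess is false for $p\ge0.81$ and large $m$. As $\delta\to0$, our interactive protocol reduces the gap to the Shannon capacity $\delta$ from $\delta^2$ to at most $(0.558+o(1))\delta^2$. We do not determine the unrestricted capacity for $1/m<p<1-1/m$.

OT capacity was developed in [3], [4]. To our knowledge, $\min(p,\delta)$ was the best upper bound for disjoint privacy. It is tight for two strings, so stronger converses for that problem, such as [5], cannot lower it. The recent converse of Shekofteh and Chou [6] requires joint privacy. Our converses run the protocol over a channel that also flips bits and apply the rectangle property of transcripts [12]; related inequalities appear in [13]. The second one also uses conditioning on random coordinates [14]. Its closest precedent is the bound of Ahmed and Wagner [9] on pairwise independent erased versions of a uniform bit. Here the transcript may bias the bits, which requires an additional argument.

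Interaction has improved achievable OT rates over other channels [7], [8]. Closest to our interactive protocol is the reverse reconciliation of Koyama and Watanabe [7], in which Alice recovers two candidates for Bob's sequence under an additive symmetry condition. We produce $m$ candidates using random codebooks, as in soft covering [16].

## II. Problem Formulation

In this section, we recall the model of [1] and set up the tools shared by the later sections.

### A. String OT with Disjoint Privacy

Fix $m\ge2$ and $0<p<1$. Alice has independent uniform $k$-bit strings $A_1,\dots,A_m$, and Bob has an independent uniform selection $B\in\{1,\dots,m\}$. They have local randomness $Z_A,Z_B$ and follow the protocol. All variables of a protocol take finitely many values.

Alice has $X\in\{\pm1\}^n$ and Bob has $Y\in\{0,\pm1\}^n$. Each $Y(t)$ is independently $0$ (erased) with probability $p$, and equals $X(t)$ otherwise.

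- *Source model:* $X$ is uniform, and both words are given at the start.
- *Channel model:* Alice chooses the symbols of $X$ adaptively, with discussion allowed between transmissions.

Discussion is error-free and unlimited. Let $M$ be its transcript, and let $U=(A_1,\dots,A_m,Z_A,X,M)$ be Alice's view. A rate $R$ is achievable if there are protocols with $\liminf k/n\ge R$ in which Bob recovers $A_B$ with probability tending to one and
$$I(B;U)\to0,\qquad I(A_j;Z_B,Y,M\mid B,A_B)\to0\quad\text{for each }j.\tag{1}$$

The source model is a special case of the channel model. We prove lower bounds in the former and unrestricted upper bounds in the latter, so $\widetilde C_m(p)$ may denote either capacity. Logarithms are binary unless written $\ln$, and $h$ is the binary entropy. We write $\mathcal E(y)$ for the erased positions of $y$, and call $x$ *consistent* with $y$ if they agree elsewhere.

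### B. Standard Tools

Let $\kappa_m$ be the convex piecewise linear function with nodes
$$\kappa_m(l/m)=\frac{l(l-1)}{m(m-1)},\qquad l=0,\dots,m.$$
For events $F_1,\dots,F_m$, Jensen's inequality applied to the number that occur gives Plotkin's count [11]:
$$\operatorname{avg}_{i\ne j}\Pr[F_i\cap F_j]\ge\kappa_m\big(\operatorname{avg}_j\Pr[F_j]\big).\tag{2}$$

Changing a joint law by $\epsilon$ in total variation changes the conditional entropy of a $k$-bit variable by at most $\epsilon k+h(\epsilon)$. To see this, couple the two laws and condition on whether the samples agree.

Both of our protocols end with the same *masking step*. Alice holds words $Y_1,\dots,Y_m$, produced without using her strings, and Bob's view $\mathcal V$ determines $Y_B$. She sends a uniformly random function $F$ into $\{0,1\}^k$ and the ciphertexts $A_j\oplus F(Y_j)$.

**Lemma 2.1.** *Suppose that for some $\eta>0$ and all $i\neq j$,*
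$$\Pr\big[P(Y_j\mid\mathcal V)>2^{-k-\eta n}\,\big|\,B=i\big]=O(n^{-2}).$$
*Then the masking step gives Bob $A_B$ and satisfies the second condition in (1).*

*Proof.* Correctness is immediate. The leftover hash lemma [15] states that if $\Pr[P(Y_j|\mathcal V)>2^{-r}]\le\epsilon$, then $F(Y_j)$ is within $2\epsilon+2^{(k-r)/2}$ of being uniform and independent of $(F,\mathcal V)$. Hence $H(F(Y_j)|F,\mathcal V)=k-o(1)$ given $B=i$. The ciphertexts are uniform and independent of $(F,\mathcal V,Y_1,\dots,Y_m)$. So this entropy is also that of $A_j$ given Bob's final view, which determines $A_B$. ∎

### C. Virtual Receivers

Write $(a,b,c)$ for the memoryless channel that erases, preserves or flips a symbol with probabilities $a,b,c$. The true channel is $W=(p,\delta,0)$. Extend both parties' strategies arbitrarily to histories that cannot occur over $W$.

Let $g_j(\mu,y)$ be the probability over $Z_B$ that Bob sends his messages in the transcript $\mu$, when given selection $j$, outputs $y$ and Alice's messages in $\mu$. For a channel $V$, put
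$$q_j^V(\mu,x)=\sum_yV(y|x)g_j(\mu,y),\qquad q_j=q_j^W.$$

**Lemma 2.2.** *Fix a finite family of channels and a sequence of correct protocols satisfying (1). For large $n$, there is a joint law of $(U,Y_1,\dots,Y_m)$ with the following properties.*

*(a) Given $U$, the $Y_j$ are independent, with laws*
$$P(Y_j=y\mid U)=W(y|X)\,g_j(M,y)/q_j(M,X).\tag{3}$$

*(b) $(U,Y_j)$ is within $o(1)$ in total variation of the real $(U,Y)$ given $B=j$.*

*(c) Almost surely, $q_j^V(M,X)\le n\,q_j(M,X)$ for every $j$ and every $V$ in the family.*

*(d) $k\le I(X;Y_j\mid Y_i,M)+o(n)$ for all $i\ne j$.*

*Proof.* Run the protocol over $V$ with $B=j$. The probability of $(u,y)$ is $\alpha(u)V(y|x)g_j(\mu,y)$, where $\alpha$ depends only on Alice's strategy. Thus $\sum_u\alpha(u)q_j^V(\mu,x)=1$. Under the real law $P_j$ given $B=j$, it follows that $\mathbb E[q_j^V/q_j]\le1$. By Markov's inequality, $q_j>0$ and $q^V_j\le nq_j$ with $P_j$-probability at least $1-1/n$.

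By (1) and Pinsker's inequality, the laws of $U$ under $P_1,\dots,P_m$ are within $o(1)$ of each other. The event that these inequalities hold for all $j$ and $V$ therefore has $P_1$-probability $1-o(1)$. Draw $U$ from $P_1$ conditioned on this event, and draw the $Y_j$ by (3). This gives (a)–(c).

Under $P_i$, (1) gives $H(A_j|Y,M)=k-o(1)$. Under $P_j$, the same factorization makes $Z_B$ independent of $U$ given $(Y,M)$, so Fano's inequality gives $H(A_j|Y,M)\le1+o(k)$. By (b), continuity of entropy, and (3),
$$k-o(k)-O(1)\le I(A_j;Y_j|Y_i,M)\le I(U;Y_j|Y_i,M)=I(X;Y_j|Y_i,M).$$
The right side is at most $n$, so $k=O(n)$ and (d) follows. ∎

## III. Two-Message Oblivious Transfer

A *two-message protocol* is a source-model protocol in which Bob sends an arbitrary function $M_1$ of $(B,Y,Z_B)$ and Alice replies once. **BOOT** has this form when its transfers are run in parallel and Alice's encodings are sent last. We show that the capacity of this class is
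$$R_m(p)=p-\kappa_m(p).$$

### A. Subset Protocol

The subset (**SUB**) protocol assigns a set of selections to each position. It extends the random labeling of positions in [3], [6]. Encoding the selection with large distance is an idea used for computational OT extension in [10].

Let $\lambda$ be the permutation-invariant law on subsets of $\{1,\dots,m\}$ whose size lies in $\{\lfloor mp\rfloor,\lceil mp\rceil\}$ and has mean $mp$.

- For each $t$, Bob sends a set $T_t$ drawn from $\lambda$, conditioned on containing $B$ if $Y(t)=0$ and on omitting $B$ otherwise.
- Alice forms $Y_j$ by erasing from $X$ the positions with $j\in T_t$, so that $Y_B=Y$. She performs the masking step.

### B. Analysis and Achievable Rates

Given $(B,X)$, the sets are independent with law $\lambda$, so Bob has perfect privacy. For $j\ne B$, the word $Y_j$ is uniform on $2^r$ values given Bob's view, where $r$ counts the sets that contain $B$ but not $j$. This count is binomial with mean $nR_m(p)$. By Lemma 2.1, the rate $R_m(p)$ is achievable.

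The next theorem shows that Bob gains nothing by letting his message depend on the received values.

**Theorem 3.1.** *The two-message capacity of the erasure source with disjoint privacy is $R_m(p)$.*

*Proof.* Use the law of Lemma 2.2. Since (3) depends on $M$ only through $M_1$, we have $I(X;Y_j|Y_i,M)\le I(X;Y_j|Y_i,M_1)$. Also $H(X|Y_i,M_1)\le\mathbb E|\mathcal E(Y_i)|=pn+o(n)$. Let $J_t$ consist of $M_1$ and all symbols of $X$ except $X(t)$. By the chain rule,
$$k\le pn-\sum_tH(X(t)\mid J_t,Y_i,Y_j)+o(n).\tag{4}$$

Fix $t$ and condition on $J_t$. For $v=\pm1$, define the conditional quantities
$$\pi_v=\Pr[X(t)=v],\qquad b_{j,v}=\Pr[X(t)=v,\,Y_j(t)=0],\qquad\beta_j=2\min_vb_{j,v}\in[0,1].$$
When $y(t)=0$, the numerator of (3) does not depend on $X(t)$. Hence, on the event $Y_i(t)=Y_j(t)=0$, the symbol $X(t)$ is independent of $(Y_i,Y_j)$. If $\beta_i\beta_j>0$, its two values have masses
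$$u_v=b_{i,v}b_{j,v}/\pi_v\ge\beta_i\beta_j/(4\pi_v).$$
Since $h(z)\ge4z(1-z)$, this event contributes entropy at least $4/(u_{+}^{-1}+u_{-}^{-1})\ge\beta_i\beta_j$. The $t$-th summand of (4) is thus at least $\mathbb E[\beta_i\beta_j]$.

Removing the conditioning,
$$\mathbb E\beta_j=2\sum_{z}\min_v\Pr[J_t=z,\,X(t)=v,\,Y_j(t)=0].$$
In a real execution this expression equals $p$, because an erased symbol is uniform and independent of $J_t$. By Lemma 2.2(b), $\mathbb E\beta_j=p+o(1)$ uniformly in $t$. Apply (2) to events that, given $J_t$, are independent with probabilities $\beta_j$. This yields $\operatorname{avg}_{i\ne j}\mathbb E[\beta_i\beta_j]\ge\kappa_m(p)-o(1)$. Averaging (4) finishes the proof. ∎

The function $R_m$ linearly interpolates $\frac m{m-1}p\delta$ at the multiples of $1/m$. Together with (2) for independent events, this gives
$$p\delta\le R_m(p)\le\tfrac m{m-1}\,p\delta.\tag{5}$$
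It also gives $R_m(p)=\min(p,\delta)$ whenever $\min(p,\delta)\le1/m$.

## IV. Interactive Oblivious Transfer

The balanced majority (**BAM**) protocol can exceed the rate of Theorem 3.1. Alice arranges her symbols in *balanced* blocks, which have sum zero. The majority of Bob's symbols in such a block is independent of the block, so announcing it reveals nothing about Alice's word. It does change how two virtual receivers are correlated.

Fix an even $\ell\ge4$. Let $\mathsf X$ be a uniform balanced word of length $\ell$, and let $\mathsf Y$ be its erased version. Let $\sigma$ be the sign of $\sum_t\mathsf Y(t)$, with ties broken by a fair coin. Let $\mathsf Y'$ be a conditionally independent copy of $\mathsf Y$ given $(\mathsf X,\sigma)$. Writing $\#(\cdot)$ for the number of balanced words consistent with all its arguments, define
$$\imath(y,y')=\log\frac{\#(y)}{\#(y,y')},\qquad\Phi_\ell(p)=\mathbb E\,\imath(\mathsf Y,\mathsf Y').$$
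For words made of several blocks, $\imath$ denotes the sum over the blocks.

### A. Balanced Majority Protocol

Let $N=\lfloor(n-n^{2/3})/\ell\rfloor$ and $\Lambda=\lceil n^{1/3}\rceil$.

1. Alice aborts unless $X$ has at least $N\ell/2$ symbols of each sign. She draws $N$ independent uniform balanced words. She announces a uniformly random sequence of distinct positions at which $X$ spells them out. From now on, $X$ and $Y$ denote the words at these positions.

2. Bob sends the majority signs $\boldsymbol\sigma$ of the blocks. He also sends the pair $\theta$ consisting of his total number of erasures and his number of tied blocks. Let $\mathcal N$ be the set of words consistent with $X$ that could have produced $(\boldsymbol\sigma,\theta)$. Bob knows $D=|\mathcal N|$, because all possible $X$ differ by permutations within blocks. He builds sets $\mathcal G_1,\dots,\mathcal G_m$ by including each word of $\{0,\pm1\}^{N\ell}$ in each set independently with probability $\rho=\min(1,\Lambda/D)$. He adds $Y$ to $\mathcal G_B$ and sends all the sets.

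3. Alice forms the lists $\mathcal L_j=\mathcal G_j\cap\mathcal N$, and aborts unless all their sizes lie in $[1,2\Lambda]$. For each list, she greedily finds at most $2\Lambda$ positions that distinguish its words. She sends these positions and the restrictions of the words to them, called *tags*.

4. Bob returns the tag of $Y$ from list $B$ and a uniformly random tag from each other list. These identify words $Y_1,\dots,Y_m$ for Alice.

5. Alice performs the masking step.

After an abort, every $Y_j$ is set to the zero word and the parties go to step 5. The second message may be exponentially long, which the model permits.

### B. Analysis and Achievable Rates

Chernoff bounds show that an abort has probability $e^{-\Omega(n^{1/3})}$. The number of position sequences available in step 1 depends only on Alice's total number of plus signs, which the discarded symbols determine. Hence, given the announcement and the discarded samples, the blocks are independent copies of $(\mathsf X,\mathsf Y)$.

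*Privacy for Bob.* The triple $(X,\boldsymbol\sigma,\theta)$ is independent of $B$, and given this triple, $Y$ is uniform on $\mathcal N$. Let $P_0$ be the law of the sets before $Y$ is added. The conditional probability of $(\mathcal G_1,\dots,\mathcal G_m,Y)$ is
$$P_0(\mathcal G_1,\dots,\mathcal G_m)\,\mathbf 1[Y\in\mathcal L_B]/(\rho D).$$
So $Y$ is uniform on $\mathcal L_B$, and the conditional law of the reply in step 4 does not depend on $B$. The sets have density $|\mathcal L_B|/(\rho D)$ with respect to $P_0$, and this density has variance at most $1/\Lambda$. Alice's views for different selections are therefore within $\Lambda^{-1/2}$ in total variation, and $I(B;U)\to0$.

*Privacy for Alice.* Condition on $B=i\ne j$ and on passing step 1, and fix $\eta>0$. By the symmetry of $\mathcal G_j$, given $(X,Y,\boldsymbol\sigma)$, each word of $\mathcal N$ is selected as $Y_j$ without an abort with probability at most $1/D$. A conditionally independent copy $Y'$ of $Y$ given $(X,\boldsymbol\sigma)$ equals that word with probability $P(\theta|X,\boldsymbol\sigma)/D$.

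Since $\theta$ has at most $(n+1)^2$ values, $P(\theta|X,\boldsymbol\sigma)\ge n^{-4}$ except with probability $O(n^{-2})$. Thus
$$\Pr[\text{no abort},\ \imath(Y,Y_j)<N(\Phi_\ell-\eta)]\le O(n^{-2})+n^4\Pr[\imath(Y,Y')<N(\Phi_\ell-\eta)].$$
The right side is $O(n^{-2})$ by Hoeffding's inequality.

Let $\mathcal V_0$ be Bob's view after step 2, including $Z_B$. Given $\mathcal V_0$, the word $X$ is uniform among the block-balanced words consistent with $Y$. A selected word is consistent with $X$, so
$$\Pr[\text{no abort},\ Y_j=y'\mid\mathcal V_0]\le2^{-\imath(Y,y')}.$$
The third message has $O(n^{2/3})$ bits. Its conditional probability given $\mathcal V_0$ is therefore at least $2^{-\eta N}$, except with exponentially small probability. By Bayes' rule, $P(Y_j|\mathcal V)\le2^{-N(\Phi_\ell-2\eta)}$ except with probability $O(n^{-2})$. Lemma 2.1 applies with $k=\lfloor N(\Phi_\ell-3\eta)\rfloor$, which proves the first assertion below.

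**Theorem 4.1.** *For every $m\ge2$ and even $\ell\ge4$, the five-message **BAM** protocol achieves the rate $\Phi_\ell(p)/\ell$ from the erasure source. Moreover:*

*(a) As $\delta\to0$, $\ \sup_\ell\Phi_\ell(p)/\ell\ge\delta-(2-\log e)\delta^2-o(\delta^2)$, where $2-\log e=0.557\ldots$*

*(b) If $0.81\le p<1$, then $\Phi_\ell(p)/\ell>p\delta$ for all sufficiently large $\ell$.*

*Proof.* By symmetry, fix $\mathsf X=x$. Let $\mathcal E,\mathcal E'$ be the erased sets of $\mathsf Y,\mathsf Y'$. Put $s=\sum_{t\in\mathcal E}x(t)$ and $\chi=\operatorname{sgn}s\in\{0,\pm1\}$, and define $\chi'$ likewise. Then $P(\sigma|\mathcal E)=(1-\sigma\chi)/2$ and $\sigma$ is uniform. So $(\mathcal E,\mathcal E')$ has density
$$1+\chi\chi'\tag{6}$$
with respect to two independent erasure patterns.

(a) Fix $\ell$, and let $S,S'$ be the unerased sets. Let $2^{-L(S)}$ be the fraction of balanced words that agree with $x$ on $S$, so that $\imath=L(S\cup S')-L(S)$. We have $L(S)=|S|$ for $|S|\le1$, and
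$$L(\{t,u\})=2-\log\Big(1-\frac{x(t)x(u)}{\ell-1}\Big).$$
Larger sets have probability $O(\delta^3)$. By (6), up to errors of that order,
$$\Pr[t\in S\cap S']=2\delta^2,\qquad\Pr[S=\{t,u\}]=\delta^2,\qquad\Pr[S\cup S'=\{t,u\}]=(4+2x(t)x(u))\delta^2.$$
There are $\ell(\ell-2)/4$ pairs of equal sign and $\ell^2/4$ pairs of opposite sign. Hence $\Phi_\ell/\ell=\delta-c_\ell\delta^2+O_\ell(\delta^3)$, where
$$c_\ell=2-\frac{5(\ell-2)}4\log\frac{\ell-1}{\ell-2}+\frac\ell4\log\frac\ell{\ell-1}.$$
Since $c_\ell\to2-\log e$, (a) follows.

(b) Fix $p$ and let $\ell\to\infty$. Put $T=\mathcal E\cap\mathcal E'$ and $r=\sum_{t\in T}x(t)$. Then
$$\#(\mathsf Y)=\binom{|\mathcal E|}{(|\mathcal E|+s)/2},\qquad\#(\mathsf Y,\mathsf Y')=\binom{|T|}{(|T|+r)/2}.$$
The density (6) is at most $2$. So $s$, $r$, $|\mathcal E|-p\ell$ and $|T|-p^2\ell$ are all at most $\ell^{0.6}$ in magnitude, except with probability $e^{-\Omega(\ell^{0.2})}$. In this range, Stirling's formula gives $\ln\binom a{(a+b)/2}=a\ln2-\frac12\ln\frac{\pi a}2-\frac{b^2}{2a}+o(1)$. Consequently,
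$$\Phi_\ell\ln2=(p\ell-\mathbb E|T|)\ln2+\tfrac12\ln p-\frac{\mathbb Es^2}{2p\ell}+\frac{\mathbb Er^2}{2p^2\ell}+o(1).\tag{7}$$

We have $\mathbb Es^2=p\delta\ell$. By the central limit theorem, $w=\mathbb E|s|$ satisfies $w^2/\ell\to2p\delta/\pi$. Let $z_t=\mathbf 1[t\in\mathcal E]$. By (6), for all $t,u$, including $t=u$,
$$\Pr[t,u\in T]=(\mathbb Ez_tz_u)^2+(\mathbb Ez_tz_u\chi)^2.$$

By symmetry, $\mathbb Ez_t\chi=x(t)w/\ell$. For $t\ne u$, symmetry also shows that $\mathbb Ez_tz_u\chi$ is zero if $x(t)\ne x(u)$, and equals $x(t)b$ for a common value $b$ otherwise. Multiplying the identity $\sum_{t\ne u}x(t)z_tz_u=s(|\mathcal E|-1)$ by $\chi$ gives
$$\ell(\ell/2-1)\,b=\mathbb E\big[|s|(|\mathcal E|-1)\big]=(1+o(1))\,p\ell w.$$
It follows that
$$\mathbb E|T|=p^2\ell+w^2/\ell,\qquad\mathbb Er^2=p^2(1-p^2)\ell+2p^2w^2+o(\ell).$$
Substituting into (7),
$$(\Phi_\ell-p\delta\ell)\ln2\ \longrightarrow\ \tfrac12\ln p+\Big(\tfrac12+\tfrac2\pi(1-\ln2)\Big)p\delta.$$
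The constant in parentheses exceeds $0.695$, and $-\ln p\le\delta/\sqrt p$. The limit is thus positive when $1.39\,p^{3/2}>1$, which holds for $p\ge0.81$. ∎

Combining Theorem 4.1(b) with (5) gives the following.

**Corollary 4.1.** *For each $p\in[0.81,1)$ and all sufficiently large $m$, five messages achieve a strictly higher rate from the erasure source than every two-message protocol.*

## V. Upper Bounds for Arbitrary Protocols

Corollary 4.1 shows that Theorem 3.1 cannot extend to all protocols. We now prove two bounds that allow adaptive channel inputs and any number of rounds. The first improves on $p$, and the second on $\delta$.

### A. A Bound from Shared Erasures

To attain the rate $p$, two virtual receivers would have to determine almost all of $X$ together, including the symbols erased for both. Lemma 2.2(c) limits how well the transcript can help them.

**Theorem 5.1.** *For every $0<\tau<1$,*
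$$\widetilde C_m(p)\le p-\kappa_m(p)\log\big(1+2\sqrt{\tau(1-\tau)}\big)+\log(1+\delta\tau).$$

*Proof.* Apply Lemma 2.2 with $V=(p,\delta,\delta\tau)/(1+\delta\tau)$, and fix $i\ne j$. Let $T=\mathcal E(Y_i)\cap\mathcal E(Y_j)$. For $J\subseteq T$, let $X^J$ be $X$ with the positions in $J$ flipped, and put
$$\nu(J)=\tau^{|J|}(1-\tau)^{|T|-|J|},\qquad r(J)=\frac{q_j(M,X^J)}{q_j(M,X)}.$$
Since $W(Y_j|X^J)=W(Y_j|X)$, we have $r(J)>0$.

For any fixed $T$, the mixture $\sum_J\nu(J)W(\cdot|X^J)$ is a product of factors $(p,\delta,0)$ and $(p,\delta(1-\tau),\delta\tau)$. Each is entrywise at most $(1+\delta\tau)V$. Lemma 2.2(c) therefore gives $\sum_J\nu(J)r(J)\le n(1+\delta\tau)^n$. By the Cauchy–Schwarz inequality,
$$\sum_{J\subseteq T}\frac1{r(J)}\ge\frac{\big(\sum_J\sqrt{\nu(J)}\big)^2}{\sum_J\nu(J)r(J)}\ge\frac{\big(1+2\sqrt{\tau(1-\tau)}\big)^{|T|}}{n(1+\delta\tau)^n}.\tag{8}$$

Define a sub-probability distribution on $y'$ by
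$$Q(y'|y,\mu)=2^{-|\mathcal E(y)|}\sum_{x'}\frac{W(y'|x')g_j(\mu,y')}{q_j(\mu,x')},$$
where the sum is over the $x'$ consistent with $y$ that have $q_j(\mu,x')>0$. Keeping only the terms $x'=X^J$ gives
$$Q(Y_j|Y_i,M)\ge2^{-|\mathcal E(Y_i)|}\,P(Y_j|X,M)\sum_{J\subseteq T}\frac1{r(J)}.$$
By Gibbs' inequality and (8),
$$\begin{aligned}I(X;Y_j|Y_i,M)&\le\mathbb E\log\frac{P(Y_j|X,M)}{Q(Y_j|Y_i,M)}\\&\le pn-\mathbb E|T|\log\big(1+2\sqrt{\tau(1-\tau)}\big)+n\log(1+\delta\tau)+o(n).\end{aligned}$$
By (2), the average of $\mathbb E|T|$ over $i\ne j$ is at least $n\kappa_m(p)-o(n)$. Lemma 2.2(d) completes the proof. ∎

Taking $\tau=1/10$ and using $\kappa_m(1/2)\ge\frac14-\frac1{4(m-1)}$ gives the numerical bound in the introduction.

### B. A Bound from Shared Non-Erasures

To attain the rate $\delta$, the virtual receivers would have to be nearly pairwise independent given $M$. When $m\delta>1$, this lets us build a word that correlates with $X$ at little cost in information. The following lemma shows that such a word forces a loss of rate.

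**Lemma 5.1.** *Let $0<\tau<1$, and include $V=(p,\delta(1-\tau),\delta\tau)$ in the family of Lemma 2.2. Let $\widehat Y$ be jointly distributed with $(X,M)$ so that $(M,\widehat Y)$ has the law of $(M,Y_j)$. If $d$ counts the positions with $\widehat Y(t)=-X(t)$, then*
$$I(X;Y_j|M)\le I(X;\widehat Y|M)+\delta n\log\frac1{1-\tau}+\mathbb E[d]\log\frac{1-\tau}\tau+o(n).$$

*Proof.* Gibbs' inequality and (3) give
$$H(\widehat Y|X,M)\le-\mathbb E\log\frac{V(\widehat Y|X)g_j(M,\widehat Y)}{q_j^V(M,X)},$$
$$H(Y_j|X,M)=-\mathbb E\log\frac{W(Y_j|X)g_j(M,Y_j)}{q_j(M,X)}.$$
Subtract the second line from the first. By the equality of laws, the left side becomes $I(X;Y_j|M)-I(X;\widehat Y|M)$. For the same reason, the terms in $g_j$ and the powers of $p$ and $\delta$ cancel. The ratio $q_j^V/q_j$ contributes at most $\log n$. What remains is $\log\frac1{1-\tau}$ for each agreement of $\widehat Y$ with $X$ and $\log\frac1\tau$ for each disagreement. Their expected total number is $\delta n+o(n)$. ∎

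**Theorem 5.2.** *If $a=1-1/(m\delta)$ is positive, then*
$$\widetilde C_m(p)\le\delta-\frac{a^4\delta^3}{3000\ln(6/\delta)}.$$

*Proof.* Let $\delta-\Delta$ be achievable, and set
$$\tau_0=\tfrac12\big(1-\tfrac a4\big),\qquad\gamma=\frac{a^2}{46\log(6/\delta)},\qquad D_0=\frac{\Delta\ln2}\gamma.$$
Use Lemma 2.2 with the channels of Lemma 5.1 for $\tau=1/2$ and $\tau=\tau_0$.

Taking $\tau=1/2$ and $\widehat Y$ independent of $X$ given $M$ yields $I(X;Y_j|M)\le\delta n+o(n)$. By (3), $I(X;Y_j|Y_i,M)=I(X;Y_j|M)-I(Y_i;Y_j|M)$. Lemma 2.2(d) now gives $\Delta\ge0$ and
$$I(X;Y_j|M)\ge(\delta-\Delta)n-o(n),\qquad I(Y_i;Y_j|M)\le\Delta n+o(n).\tag{9}$$
If $D_0>a^2\delta^3/64$, then $\Delta>a^4\delta^3/(2944\ln(6/\delta))$ and we are done. Assume from now on that $D_0\le a^2\delta^3/64$.

*Step 1: nearly uncorrelated residuals.* Independently of everything else, order the positions uniformly at random and draw $s$ uniformly from $\{0,\dots,\lceil\gamma n\rceil-1\}$. Let $\Gamma$ be the first $s$ positions and $t$ the next one. Put
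$$K_j=(M,\Gamma,Y_j(\Gamma)),\qquad\xi_j=Y_j(t)-\mathbb E[Y_j(t)\mid K_j,t].$$
Then $|\xi_j|\le2$ and $\mathbb E\xi_j^2\le\delta+o(1)$.

For $i\ne j$, let $P$ be the law of $(K_i,K_j,t,Y_i(t),Y_j(t))$. Let $Q$ keep the law of $(K_i,K_j,t)$ but draw the two symbols independently, from their laws given $(K_i,t)$ and $(K_j,t)$ respectively. For each ordering, expand by the chain rule for divergence the mutual information, given $M$, between the first $\lceil\gamma n\rceil$ symbols of $Y_i$ and of $Y_j$. By (9), the average term is at most $D_0+o(1)$ nats. Hence so is $D(P\|Q)$.

In nats, $\sum(\sqrt P-\sqrt Q)^2\le D(P\|Q)$. The Cauchy–Schwarz inequality thus gives, for every function $f$,
$$|\mathbb E_Pf-\mathbb E_Qf|^2\le2D(P\|Q)\,(\mathbb E_Pf^2+\mathbb E_Qf^2).$$
For $f=\xi_i\xi_j$, we have $\mathbb E_Qf=0$, and both second moments are at most $4\delta+o(1)$. Therefore
$$\mathbb E[\xi_i\xi_j]\le4\sqrt{\delta D_0}+o(1)\le a\delta^2/2+o(1).$$
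Since $|X(t)|=1$ and $\delta/m=(1-a)\delta^2$,
$$\operatorname{avg}_j\mathbb E[X(t)\xi_j]\le\sqrt{\mathbb E(\operatorname{avg}_j\xi_j)^2}\le\delta\sqrt{1-a/2}+o(1)\le2\delta\tau_0+o(1).\tag{10}$$

*Step 2: resampling.* Draw $\widehat Y_j$ afresh from the law of $Y_j$ given $K_j$, and let $d_j$ count its disagreements with $X$. The symbols $Y_j(t)$ and $\widehat Y_j(t)$ are nonzero with the same probability, and a nonzero $Y_j(t)$ equals $X(t)$. Thus
$$\mathbb E[X(t)\xi_j]=\mathbb E[X(t)Y_j(t)]-\mathbb E[X(t)\widehat Y_j(t)]=2\Pr[\widehat Y_j(t)=-X(t)].$$
There are no disagreements in $\Gamma$, and $t$ is uniform outside $\Gamma$. So (10) gives $\operatorname{avg}_j\mathbb E d_j\le\delta\tau_0n+o(n)$. By data processing,
$$I(X;\widehat Y_j|M)\le H(Y_j(\Gamma)\mid\Gamma)\le\gamma n\,(h(\delta)+\delta)+o(n)\le\frac{a^2\delta n}{46}+o(n),$$
where we used $h(\delta)+\delta\le\delta\log(6/\delta)$.

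Apply Lemma 5.1 with $\tau_0$, average over $j$, and use (9). This gives
$$\delta-\Delta\le a^2\delta/46+\delta\,h(\tau_0).$$
By Pinsker's inequality, $1-h(\tau_0)\ge a^2/(32\ln2)\ge a^2/23$. Hence $\Delta\ge a^2\delta/46$, which exceeds the claimed gap. ∎

If $mp>1$, then $\kappa_m(p)>0$, and Theorem 5.1 with small $\tau$ gives $\widetilde C_m(p)<p$. If $m\delta>1$, Theorem 5.2 gives $\widetilde C_m(p)<\delta$. If either condition fails, **SUB** meets the upper bound $\min(p,\delta)$. This proves our main result.

**Corollary 5.1.** *For every $m\ge2$ and $0<p<1$, in both the source and channel models,*
$$\widetilde C_m(p)=\min(p,1-p)\quad\text{if and only if}\quad\min(p,1-p)\le1/m.$$

The exact capacity in the remaining range is open. For small $\delta$ and $m\ge2/\delta$, Theorems 4.1 and 5.2 place $\delta-\widetilde C_m(p)$ between a constant multiple of $\delta^3/\log(1/\delta)$ and $(0.558+o(1))\delta^2$.
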